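\documentclass[conference,letterpaper,10pt]{IEEEtran}
\onecolumn
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\HQ}{H^{\mathrm{Q}}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

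\begin{document}
\title{Classical Couplings Solve the One-Body Quantum Marginal Problem up to Nine Qubits per Party}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The one-body quantum marginal problem asks which probability distributions are the local spectra of a pure state of $m$ distinguishable, finite-dimensional parties. Its known general solutions are lists of inequalities that grow rapidly with the dimension. In this work, we show that a single linear program over classical couplings solves the problem up to a gap that is independent of the dimension. Its value $\kappa$ is at most $1$ for all compatible spectra. Conversely, $\kappa\le 1/(3m\,7^{m-1})$ implies exact compatibility, and for every $m\geq 3$, spectra with $\kappa\le1$ become compatible once each party receives nine maximally mixed qubits. We then give an operational meaning to the Shannon entropy distance $d$ on the majorization lattice. The least entropy of a bipartite state whose marginal spectra are at distance $d$ lies between $d$ and $d+\log_2(1+d)+37$ bits. The lower bound strengthens the Araki--Lieb inequality, and the logarithmic term in the upper bound cannot be reduced.
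\end{abstract}

\section{Introduction}

Majorization~\cite{marshall} describes how the distribution of a system constrains the distributions of its parts. Every coupling of two probability mass functions (PMFs) $\bp$ and $\bq$ is majorized by both of them. Since ordered PMFs form a lattice~\cite{bapat,cv}, every coupling is majorized by $\bp\wedge\bq$, and the least entropy of a coupling is within one bit of $H(\bp\wedge\bq)$~\cite{mec}. The other lattice operation defines the metric $d(\bp,\bq)=H(\bp)+H(\bq)-2H(\bp\vee\bq)$ of Cicalese, Gargano, and Vaccaro~\cite{cgv}. Recently, Yadav and Shkel~\cite{ys} derived both lattice operations from the comonotone coupling, proved lattice inequalities for the R\'enyi entropy, and extended the metric to orders $\alpha\geq1$ (see also~\cite{stevins,bruno,hariharan}). They suggested that this geometry should have applications in quantum information. This leads to two questions. Do classical couplings also determine which spectra the parts of a \emph{quantum} system can have? Does the metric $d$ measure the cost of some task?
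\smallbreak
The first question concerns the one-body quantum marginal problem. In each dimension the compatible spectra form a polytope, which for three parties is the asymptotic support of the Kronecker coefficients~\cite{klyachko,cm,chm}. Complete lists of inequalities follow from Schubert calculus and geometric invariant theory~\cite{klyachko,dh,ressayre,vw}, but they have been computed only in small dimensions~\cite{vw,berg}. Simple criteria are known for special families, such as qubits~\cite{hss} and uniform spectra~\cite{brv}. Membership in the three-party polytope is in $\mathsf{NP}\cap\mathsf{coNP}$~\cite{bcmw}. A given instance can be tested approximately by tensor scaling~\cite{scaling} or refuted by semidefinite programming~\cite{huber}, and necessary inequalities that hold in all dimensions are studied in~\cite{morelli}. We are not aware of an earlier elementary condition on general spectra that is both necessary and sufficient up to a dimension-free loss.
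\smallbreak
The second question turns out to concern minimum entropy quantum couplings, that is, bipartite states of least entropy with given marginals (cf.~\cite{cll}). The standard lower bound on this entropy is the Araki--Lieb bound $|H(\bp)-H(\bq)|$~\cite{al}, which uses only the entropies of the marginals.

\subsection{Our Contributions}
For a coupling $(X_1,\dots,X_m)$, consider the $m$ stochastic matrices that give the law of the remaining variables conditioned on $X_i$. Let $\kappa$ be their largest column sum, minimized over all couplings of the given PMFs. All our results concern finite-dimensional, distinguishable parties.
\smallbreak
\noindent $\bullet$ \textbf{A dimension-free criterion. }
The condition $\kappa\le1$ is necessary for compatibility. Our main result is that $\kappa\le1/(3m\,7^{m-1})$ is sufficient (Theorem~\ref{thm:main}). For three parties the threshold is $1/441$. The spectra are realized exactly, with no assumption on dimensions, multiplicities, or eigenvalue gaps.
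\smallbreak
\noindent $\bullet$ \textbf{Nine qubits per party. }
For $m\geq3$ and arbitrary spectra, $\kappa$ determines, to within nine, the number of maximally mixed qubits that each party must receive for the spectra to become compatible (Corollary~\ref{cor:nine}). As a consequence, the minimum R\'enyi entropy of a bipartite quantum coupling equals a classical quantity to within $27$ bits, for every order $\alpha\in[0,\infty]$ (Corollary~\ref{cor:renyi}).
\smallbreak
\noindent $\bullet$ \textbf{A lattice Araki--Lieb inequality. }
A bipartite state with marginal spectra $\bp$ and $\bq$ has entropy at least $H(\bp\wedge\bq)-H(\bp\vee\bq)$, and hence at least $d(\bp,\bq)$ (Theorem~\ref{thm:al}).
\smallbreak
\noindent $\bullet$ \textbf{Operational meaning of the lattice distance. }
Using the criterion and a comonotone coupling, we show that entropy at most $d+\log_2(1+d)+37$ is always achievable (Theorem~\ref{thm:ach}). This bound is optimal up to its additive constant (Theorem~\ref{thm:log}).

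\section{Notations and Preliminaries}

Logarithms are to base $2$, except for $\ln$. We write $[n]=\{1,\dots,n\}$, and $\cP_n$ for the set of PMFs $\bp=(p(1),\dots,p(n))$ with non-increasing masses. Every PMF has finite support, and is sorted and padded with zeros when needed. The uniform PMF on $[K]$ is $\bu_K$, and $\bp\otimes\bq$ is the product PMF. For $\vec x\in[n]^m$, the tuple $\vec x_{-i}$ omits coordinate $i$. When $i$ is clear, $(y,\vec w)$ is the tuple with $i$-th coordinate $y$ and remaining coordinates $\vec w$. The R\'enyi entropy is $H_\alpha(\bp)=\frac1{1-\alpha}\log\sum_xp(x)^\alpha$, extended by limits to $\alpha\in\{0,1,\infty\}$, and $H=H_1$. It is additive on products and Schur-concave.

\begin{definition}[Majorization lattice]
Let $L_\bp(k)\triangleq\sum_{x\le k}p(x)$. We write $\bp\preceq\bq$ if $L_\bp\le L_\bq$. The greatest lower bound $\bp\wedge\bq$ has partial sums $\min\{L_\bp,L_\bq\}$. The partial sums of the least upper bound $\bp\vee\bq$ form the least concave majorant of $\max\{L_\bp,L_\bq\}$~\cite{cv}. The lattice distance is
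\begin{align}
d(\bp,\bq)\triangleq H(\bp)+H(\bq)-2H(\bp\vee\bq).
\end{align}
\end{definition}

A state is a positive semidefinite matrix $\rho$ of trace one, and $\spec\rho$ is the ordered PMF of its eigenvalues. A vector $\psi\in(\CC^n)^{\otimes m}$ is a function on $[n]^m$. Its $i$-th marginal $\rho_i(\psi)$ is the matrix whose $(z,y)$ entry is $\sum_{\vec w}\psi(z,\vec w)\overline{\psi(y,\vec w)}$.

\begin{definition}[Compatibility]
PMFs $\bp_1,\dots,\bp_m\in\cP_n$ are compatible if there is a unit vector $\psi\in(\CC^n)^{\otimes m}$ with $\spec\rho_i(\psi)=\bp_i$ for every $i\in[m]$.
\end{definition}
Padding with zeros does not affect compatibility, since $\psi$ lies in the tensor product of the supports of its marginals.

\begin{definition}[Quantum coupling]
A quantum coupling of $\bp$ and $\bq$ is a bipartite state whose marginals have spectra $\bp$ and $\bq$. We denote the minimum of $H_\alpha(\spec\rho)$ over all such states $\rho$ by $\HQ_\alpha(\bp,\bq)$, and write $\HQ=\HQ_1$.
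\end{definition}
Complementary parts of a pure state have the same nonzero eigenvalues. Thus, by purification, $\bc$ is the spectrum of a quantum coupling of $\bp$ and $\bq$ if and only if $\bp,\bq,\bc$ are compatible. We use three more standard facts.
\begin{enumerate}[({F}1)]
\item If $\rho=\sum_zc(z)\rho_z$ is a mixture of states, then $\spec\rho\preceq\sum_zc(z)\spec\rho_z$ (Ky Fan; see~\cite{bhatia}).
\item If $\rho$ is a mixture of pure states with weights $\br$, then $\br\preceq\spec\rho$~\cite{nielsen}.
\item The Frobenius distance between two Hermitian matrices is at least the Euclidean distance between their ordered eigenvalue vectors (Hoffman--Wielandt; see~\cite{bhatia}).
\end{enumerate}

\section{The Congestion of a Coupling}

This section introduces the classical quantity in our criterion and the three lemmas that we need about it.

\begin{definition}[Congestion]
Let $m\geq2$, and let $\vec X=(X_1,\dots,X_m)$ be a coupling of $\bp_1,\dots,\bp_m$. Its congestion is
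\begin{align}\label{eq:cong}
\max_{i\in[m]}\ \max_{\vec w}\sum_{x\in\supp\bp_i}\PP(\vec X_{-i}=\vec w\mid X_i=x).
\end{align}
The least congestion of a coupling is denoted by $\kappa(\bp_1,\dots,\bp_m)$.
\end{definition}

\begin{remark}
For fixed marginals, each sum in~\eqref{eq:cong} is linear in the joint PMF. Hence $\kappa$ is the value of a linear program with $n^m+1$ variables. Congestion at most $1$ says that all $m$ conditional matrices are doubly substochastic. In that case $\bp_i$ majorizes the law of $\vec X_{-i}$, and the coupling itself supplies the matrix that certifies this relation.
\end{remark}

\begin{lemma}\label{lem:scale}
For every integer $K\geq1$, we have $\kappa(\bp_1\otimes\bu_K,\dots,\bp_m\otimes\bu_K)=K^{2-m}\kappa(\bp_1,\dots,\bp_m)$.
\end{lemma}
\begin{proof}
Appending independent variables $V_i\sim\bu_K$ to a coupling multiplies each sum in~\eqref{eq:cong} by $K\cdot K^{1-m}$. Conversely, let $((X_i,V_i))_{i\in[m]}$ be a coupling of the product PMFs with congestion $\kappa'$. Then
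\begin{align*}
\sum_x\PP(\vec X_{-i}=\vec w\mid X_i=x)=\frac1K\sum_{\vec e\in[K]^{m-1}}\ \sum_{x,v}\PP(\vec X_{-i}=\vec w,\vec V_{-i}=\vec e\mid X_i=x,V_i=v)\le K^{m-2}\kappa'.
\end{align*}
This gives the reverse inequality.
\end{proof}

The next lemma turns incompatibility into a combinatorial object. It is a version of the tangent-map condition of Ressayre~\cite{ressayre} and of Vergne and Walter~\cite{vw}, in which we keep only one nonzero term of their determinant. We give a self-contained proof that adapts the second-order argument of~\cite{vw}.

\begin{lemma}\label{lem:obs}
Suppose that $\bp_1,\dots,\bp_m\in\cP_n$ are not compatible. Then there are functions $f_1,\dots,f_m:[n]\to\mathbb R$ such that, with $F(\vec x)\triangleq\sum_if_i(x_i)$ and $\cN\triangleq\{\vec x\in[n]^m:F(\vec x)<0\}$, the following hold.
\begin{enumerate}[(a)]
\item $\sum_i\sum_xp_i(x)f_i(x)<0$.
\item There is an injective map $\vec x\mapsto(i,y,z)$ from $\cN$ to the triples with $i\in[m]$ and $1\le y<z\le n$, such that
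\begin{align*}
x_i=z\qquad\text{and}\qquad F(\vec x)=f_i(z)-f_i(y).
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:obs}.
\end{proof}

To exclude such functions, we will smooth a coupling by resampling each coordinate inside a random window. For a function $f$ and a finite set $W$, let
\begin{align}
\osc_f(W)\triangleq\min_{c\in\mathbb R}\sum_{x\in W}|f(x)-c|.
\end{align}

\begin{lemma}\label{lem:win}
Let $\bp\in\cP_n$ and $X\sim\bp$. There is a random set $\cW\subseteq\supp\bp$, jointly distributed with $X$, such that $X$ is uniform on $\cW$ given $\cW$, and the following hold.
\begin{enumerate}[(a)]
\item The kernel $Q(y|x)\triangleq\EE\big[\ind\{y\in\cW\}/|\cW|\,\big|\,X=x\big]$ satisfies $\sum_{x\in\supp\bp}Q(y|x)\le7$ for every $y\in[n]$.
\item Let $\omega(z)\triangleq\EE\big[\ind\{z\in\cW\}/|\cW|^2\big]$. For every $f:[n]\to\mathbb R$,
\begin{align}
\sum_{1\le y<z\le n}\omega(z)\,|f(z)-f(y)|\le\frac32\,\EE\left[\frac{\osc_f(\cW)}{|\cW|}\right].
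\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:win}.
\end{proof}

The usual way to write $\bp$ as a mixture of uniform PMFs is to cut its histogram into horizontal layers, as in slice sampling~\cite{neal} and layered entropy~\cite{li}. For that choice, the sum in (a) can be of order $\ln n$. We first cut the histogram into shells between its own contracted copies, and then take the layers of each shell. This removes the dependence on the dimension.

\section{Compatibility Criterion}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $m\geq2$, $n\geq1$, and $\bp_1,\dots,\bp_m\in\cP_n$. Write $\kappa=\kappa(\bp_1,\dots,\bp_m)$.
\begin{enumerate}[(a)]
\item If $\bp_1,\dots,\bp_m$ are compatible, then $\kappa\le1$.
\item If $\kappa\le 1/(3m\,7^{m-1})$, then $\bp_1,\dots,\bp_m$ are compatible.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{(Necessity).} Choose local bases in which $\rho_i(\psi)=\diag(\bp_i)$. Then $\PP(\vec X=\vec x)=|\psi(\vec x)|^2$ defines a coupling. For each $i$, the vectors $\psi(x,\cdot)/\sqrt{p_i(x)}$ with $x\in\supp\bp_i$ are orthonormal. Bessel's inequality gives $\sum_x|\psi(x,\vec w)|^2/p_i(x)\le1$ for every $\vec w$.
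\smallbreak
\noindent\textbf{(Sufficiency).} Let $\vec X$ be a coupling with congestion $\kappa$. Apply Lemma~\ref{lem:win} to each $\bp_i$ to obtain $\cW_i$, $Q_i$, and $\omega_i$. Given $\vec X$, draw the sets $\cW_i$ independently, each from its conditional law given $X_i$. Then draw $Y_i$ uniformly from $\cW_i$, with fresh randomness for each $i$. Since $X_i$ and $Y_i$ have the same law given $\cW_i$, the tuple $\vec Y$ is again a coupling of $\bp_1,\dots,\bp_m$. Moreover,
\begin{align}\label{eq:indep}
\text{given $\cW_i$, the variable $Y_i$ is uniform on $\cW_i$ and independent of $\vec Y_{-i}$.}
\end{align}

We first bound the masses of $\vec Y$. Fix $i$ and a possible value $W$ of $\cW_i$. Then
\begin{align}
\PP(\vec X_{-i}=\vec w\mid\cW_i=W)=\frac1{|W|}\sum_{x\in W}\PP(\vec X_{-i}=\vec w\mid X_i=x)\le\frac{\kappa}{|W|}.
\end{align}
Given $\vec X$ and $\cW_i$, the variables $Y_j$ with $j\ne i$ are independent with laws $Q_j(\cdot|X_j)$. Hence, by Lemma~\ref{lem:win}(a),
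\begin{align}
\PP(\vec Y_{-i}=\vec x_{-i}\mid\cW_i=W)\le\frac\kappa{|W|}\prod_{j\ne i}\ \sum_{w_j\in\supp\bp_j}Q_j(x_j|w_j)\le\frac{7^{m-1}\kappa}{|W|}.
\end{align}
Using~\eqref{eq:indep}, we multiply by $\ind\{x_i\in W\}/|W|$ and average over $W$. This yields
\begin{align}\label{eq:mass}
\PP(\vec Y=\vec x)\le7^{m-1}\kappa\,\omega_i(x_i)\qquad\text{for all $\vec x\in[n]^m$ and all $i\in[m]$.}
\end{align}

Suppose now that the PMFs are not compatible, and take $f_i$, $F$, and $\cN$ from Lemma~\ref{lem:obs}. Part (a) of that lemma says that $\EE F(\vec Y)<0$. Given $\cW_i$ and $\vec Y_{-i}$, the variable $F(\vec Y)$ equals $f_i(Y_i)$ plus a constant. Therefore,~\eqref{eq:indep} gives
\begin{align}\label{eq:osc}
\EE\left[\frac{\osc_{f_i}(\cW_i)}{|\cW_i|}\right]\le\EE|F(\vec Y)|\qquad\text{for every }i\in[m].
\end{align}
For each $\vec x\in\cN$, apply~\eqref{eq:mass} with the index $i$ assigned to $\vec x$ by Lemma~\ref{lem:obs}(b). No triple $(i,y,z)$ is used twice, so
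\begin{align}
\sum_{\vec x\in\cN}\PP(\vec Y=\vec x)\,|F(\vec x)|
&\le7^{m-1}\kappa\sum_{i=1}^m\sum_{y<z}\omega_i(z)\,|f_i(z)-f_i(y)|\\
&\le\frac32\,m\,7^{m-1}\kappa\;\EE|F(\vec Y)|\label{eq:use}\\
&\le\frac12\,\EE|F(\vec Y)|,
\end{align}
where~\eqref{eq:use} follows from Lemma~\ref{lem:win}(b) and~\eqref{eq:osc}. Consequently,
\begin{align}
\EE F(\vec Y)=\EE|F(\vec Y)|-2\sum_{\vec x\in\cN}\PP(\vec Y=\vec x)\,|F(\vec x)|\geq0,
\end{align}
which is a contradiction.
\end{proof}

Adding $b$ maximally mixed qubits to a marginal replaces its spectrum $\bp$ by $\bp\otimes\bu_{2^b}$. The next corollary shows that $\kappa$ measures the amount of such padding that an arbitrary instance needs.

\begin{corollary}\label{cor:nine}
Let $m\geq3$ and $\kappa=\kappa(\bp_1,\dots,\bp_m)$, and let $K\geq1$ be an integer. The PMFs $\bp_1\otimes\bu_K,\dots,\bp_m\otimes\bu_K$ are
\begin{align}
\text{incompatible if }K<\kappa^{1/(m-2)},\qquad\text{and compatible if }K\geq441\,\kappa^{1/(m-2)}.
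\end{align}
In particular, if $\kappa\le1$, then nine maximally mixed qubits per party make the spectra compatible.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main} with Lemma~\ref{lem:scale}, noting that $3m\,7^{m-1}\le441^{m-2}$ for $m\geq3$ and that $441<2^9$.
\end{proof}
The amount of padding is unbounded in general. For example, $\kappa(\bu_n,\bu_1,\bu_1)=n$.

\begin{remark}
The condition $\kappa\le1$ is exact in two basic cases. For $m=2$, it gives $\bp_1\preceq\bp_2\preceq\bp_1$, that is, $\bp_1=\bp_2$. For $n=2$, it gives $\PP(\vec X_{-i}=(1,\dots,1))\le p_i(1)$, and hence $p_i(2)\le\sum_{j\ne i}p_j(2)$ for all $i$. These polygon inequalities characterize compatibility for qubits~\cite{hss}.

In general, some gap is unavoidable. The independent coupling shows that $\kappa(\bu_2,\bu_3,\bu_5)\le5/6$. A state on $\CC^2\otimes\CC^3$ with spectrum $\bu_5$ has the form $(I-\phi\phi^*)/5$ for a unit vector $\phi$. If its marginals had spectra $\bu_2$ and $\bu_3$, then so would those of $\phi$, which is impossible.
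\end{remark}

\begin{remark}
Let $\lambda,\mu,\nu$ be partitions of $N$. The PMFs $\lambda/N,\mu/N,\nu/N$ are compatible if and only if the Kronecker coefficient $g(\ell\lambda,\ell\mu,\ell\nu)$ is positive for some integer $\ell\geq1$~\cite{klyachko,cm,chm}. Thus all these coefficients vanish when $\kappa>1$, and one of them is positive when $\kappa\le1/441$, whatever the number of rows.
\end{remark}

\section{Applications to Minimum Entropy Quantum Couplings}

For entropy questions, the padding can be moved entirely into the joint spectrum, so that the marginals are kept exactly.

\begin{corollary}\label{cor:renyi}
If an integer $K$ satisfies $K\geq441\,\kappa(\bp,\bq,\br)$, then $\bp$ and $\bq$ have a quantum coupling whose spectrum majorizes $\br\otimes\bu_{K^3}$. Consequently, for every $\alpha\in[0,\infty]$,
\begin{align}\label{eq:renyi}
0\le\HQ_\alpha(\bp,\bq)-\inf\{H_\alpha(\br):\kappa(\bp,\bq,\br)\le1\}\le27.
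\end{align}
\end{corollary}
\begin{proof}
Corollary~\ref{cor:nine} gives a pure state of three parties $AA'$, $BB'$, and $C$. In suitable bases, its marginals are $\diag(\bp)\otimes I/K$, $\diag(\bq)\otimes I/K$, and $\diag(\br\otimes\bu_K)$. Its marginal $\rho_{AB}$ is a quantum coupling of $\bp$ and $\bq$, and has the same nonzero eigenvalues as $\rho_{A'B'C}$. Averaging $\rho_{A'B'C}$ over conjugations by the Weyl unitaries of $A'B'$ gives $(I/K^2)\otimes\rho_C$. By (F1), $\br\otimes\bu_{K^3}\preceq\spec\rho_{AB}$. The upper bound in~\eqref{eq:renyi} follows because $3\log441<27$. The lower bound follows from Theorem~\ref{thm:main}(a).
\end{proof}

For $\alpha=1$, the majorization lattice gives an explicit estimate. We begin with the converse, which does not need Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:al}
For all $\bp,\bq\in\cP_n$,
\begin{align}\label{eq:al}
\HQ(\bp,\bq)\geq H(\bp\wedge\bq)-H(\bp\vee\bq)\geq d(\bp,\bq)\geq|H(\bp)-H(\bq)|.
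\end{align}
\end{theorem}
\begin{proof}
Let $\rho=\sum_zc(z)\phi_z\phi_z^*$ be the spectral decomposition of a quantum coupling, and let $\bs_z\in\cP_n$ be the common spectrum of the two marginals of $\phi_z$. Define $r(x,z)=c(z)s_z(x)$ and $\bs=\sum_zc(z)\bs_z$. Then $\br$ is a classical coupling of $\bs$ and $\bc$.

By (F1), we have $\bp\preceq\bs$ and $\bq\preceq\bs$, so $\bp\vee\bq\preceq\bs$. Each marginal of $\rho$ is a mixture of pure states with weights $\br$, so (F2) gives $\br\preceq\bp\wedge\bq$. Therefore,
\begin{align}
H(\bp\wedge\bq)\le H(\br)\le H(\bs)+H(\bc)\le H(\bp\vee\bq)+H(\bc).
\end{align}
This is the first inequality in~\eqref{eq:al}. The second is the supermodularity inequality $H(\bp\wedge\bq)+H(\bp\vee\bq)\geq H(\bp)+H(\bq)$ of~\cite{cv}. The third follows from $H(\bp\vee\bq)\le\min\{H(\bp),H(\bq)\}$.
\end{proof}

For achievability, we express $d$ as a transport cost between information spectra.

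\begin{lemma}\label{lem:transport}
Any $\bp,\bq\in\cP_n$ have a coupling $(X_0,Y_0)$ such that $\EE|\log p(X_0)-\log q(Y_0)|$ differs from $d(\bp,\bq)$ by at most $2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:transport}.
\end{proof}

\begin{remark}
The gain over the Araki--Lieb bound can be arbitrarily large. For even $N$, let $\bp=\bu_N$, and let $\bq$ have one mass $1/2$ and $N^2/4$ masses $2/N^2$. Then $H(\bp)=H(\bq)=\log N$, whereas Lemma~\ref{lem:transport} gives $d(\bp,\bq)\geq\log N-3$.
\end{remark}

\begin{theorem}\label{thm:ach}
For all $\bp,\bq\in\cP_n$, with $d=d(\bp,\bq)$,
\begin{align}
d\le\HQ(\bp,\bq)\le d+\log(1+d)+37.
\end{align}
\end{theorem}
\begin{proof}
Only the upper bound remains. Take $(X_0,Y_0)$ from Lemma~\ref{lem:transport}, and let $I=\lfloor-\log p(X_0)\rfloor$ and $J=\lfloor-\log q(Y_0)\rfloor$. Then $\EE|I-J|\le d+3$. Let $\pi(i,j)$ be the law of $(I,J)$, and define
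\begin{align*}
\mathcal A_i=\{x:2^{-i-1}<p(x)\le2^{-i}\},\qquad\mathcal B_j=\{y:2^{-j-1}<q(y)\le2^{-j}\},\qquad
N_{ij}=\min\big\{2^{|i-j|},\max\{|\mathcal A_i|,|\mathcal B_j|\}\big\}.
\end{align*}
Given $(I,J)=(i,j)$, draw independently $X$ from $\bp$ conditioned on $\mathcal A_i$, $Y$ from $\bq$ conditioned on $\mathcal B_j$, and $V$ uniformly from $[N_{ij}]$. Let $Z=(I-J,V)$, with PMF $\br$. Then $X\sim\bp$ and $Y\sim\bq$, and any two of $X,Y,Z$ determine $(I,J)$. We claim that this coupling has congestion at most $2$.

Fix a possible value $(y,z)$ of $(Y,Z)$, and let $(i,j)$ be the pair that it determines. Then
\begin{align}
\sum_x\PP(Y=y,Z=z\mid X=x)=\frac{|\mathcal A_i|}{N_{ij}}\cdot\frac{\pi(i,j)}{\PP(I=i)}\cdot\frac{q(y)}{\PP(J=j)}.
\end{align}
If $N_{ij}\geq|\mathcal A_i|$, each factor is at most $1$. Otherwise $N_{ij}=2^{|i-j|}$. In that case, the bounds $|\mathcal A_i|\le2^{i+1}\PP(I=i)$, $\pi(i,j)\le\PP(J=j)$, and $q(y)\le2^{-j}$ show that the product is at most $2$. The sums over $y$ are treated symmetrically.

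Finally, fix $x\in\mathcal A_i$ and $y\in\mathcal B_j$. At most $N_{ij}$ values of $z$ occur together with $(x,y)$, and each of them satisfies
\begin{align}
\PP(X=x,Y=y\mid Z=z)\le\PP(X=x\mid I=i)\,\PP(Y=y\mid J=j)\le\frac2{\max\{|\mathcal A_i|,|\mathcal B_j|\}}\le\frac2{N_{ij}}.
\end{align}
This proves the claim, so $\kappa(\bp,\bq,\br)\le2$.

A random variable on the nonnegative integers with mean $\mu$ has entropy at most $\log(1+\mu)+\log e$. Describing $Z$ by $|I-J|$, the sign of $I-J$, and $V$, we obtain
\begin{align}
H(\br)\le\log(d+4)+\log e+1+(d+3)\le d+\log(1+d)+7.5.
\end{align}
Corollary~\ref{cor:renyi} with $K=882$ gives $\HQ(\bp,\bq)\le H(\br)+3\log882$, and $3\log882<29.5$.
\end{proof}

The logarithmic term resembles the one in the strong functional representation lemma~\cite{sfrl}. It is necessary here as well, with the same coefficient as in Theorem~\ref{thm:ach}.

\begin{theorem}\label{thm:log}
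For every integer $d\geq2$, there are PMFs $\bp$ and $\bq$ with $d(\bp,\bq)=d$ and $\HQ(\bp,\bq)\geq d+\log(1+d)-3$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:log}.
\end{proof}

\section{Conclusion}
Up to a bounded number of qubits per party, the only constraint on the local spectra of a pure state is that they admit a coupling with doubly substochastic conditional matrices. This also gives the two lattice operations parallel roles. The greatest lower bound determines the minimum entropy of a classical coupling of two PMFs to within one bit. The least upper bound, through the distance $d$, determines that of a quantum coupling to within $\log(1+d)+37$ bits.
\smallbreak
The criterion does not decide the instances that fall between its two thresholds, and our proof of sufficiency does not exhibit the state. The constants have not been optimized. For three parties, the best sufficient threshold lies between $1/441$ and $5/6$, and it would be interesting to determine it.

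\appendix
\subsection{Proof of Lemma~\ref{lem:obs}}\label{app:obs}
\begin{proof}
Let $D_i=\diag(\bp_i)$. Over unit vectors $\psi\in(\CC^n)^{\otimes m}$ and unitary matrices $U_1,\dots,U_m$, minimize
\begin{align}
\Phi=\sum_{i=1}^m\|\rho_i(\psi)-U_iD_iU_i^*\|_{\mathrm F}^2 .
\end{align}
The minimum $\Phi_0$ is attained by compactness, and it is positive by incompatibility. After local changes of basis, a minimizer satisfies $\rho_i(\psi)=\diag(\br_i)$ with $\br_i\in\cP_n$. By (F3), we may then take every $U_i$ to be the identity. Let $g_i=\br_i-\bp_i$ and $G_i=\diag(g_i)$, and let $G$ be the operator of multiplication by $\sum_ig_i(x_i)$.
\smallbreak
\noindent\textbf{(First variation).} The derivative of $\Phi$ in a direction $\xi\perp\psi$ is $4\,\mathrm{Re}\langle\xi,G\psi\rangle$. Hence $G\psi=\lambda\psi$ for some real $\lambda$. Set $f_1=g_1-\lambda$, and $f_i=g_i$ for $i>1$. Then $\psi$ is supported on $\{F=0\}$, so $\sum_i\sum_xr_i(x)f_i(x)=0$. Since the entries of $g_1$ sum to zero,
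\begin{align}
\sum_i\sum_xp_i(x)f_i(x)=-\sum_i\sum_xg_i(x)f_i(x)=-\Phi_0<0.
\end{align}
This proves (a).
\smallbreak
\noindent\textbf{(Second variation).} For a vector $\xi$ supported on $\cN$, define the matrices
\begin{align}
E_i(z,y)=\sum_{\vec w}\xi(z,\vec w)\overline{\psi(y,\vec w)},\qquad i\in[m].
\end{align}
Let $\mathsf M$ be the linear map that sends $\xi$ to the list of entries $E_i(z,y)$ with $y<z$. We claim that $\mathsf M$ is injective. Suppose instead that $\mathsf M\xi=0$ for a unit vector $\xi$ supported on $\cN$.

If $E_i(z,y)\ne0$, then $F(z,\vec w)<0=F(y,\vec w)$ for some $\vec w$, and so $g_i(z)<g_i(y)$. In particular $z\ne y$, and $\mathsf M\xi=0$ forces $z<y$. Since $\br_i$ is non-increasing, we obtain
\begin{align}\label{eq:sign}
E_i(z,y)\ne0\quad\Longrightarrow\quad z<y\quad\text{and}\quad p_i(z)-p_i(y)\geq g_i(y)-g_i(z)>0.
\end{align}
Let $\Delta_i=E_i+E_i^*$. By~\eqref{eq:sign}, we may define $B_i(z,y)=\Delta_i(z,y)/(p_i(y)-p_i(z))$ where $\Delta_i(z,y)\ne0$, and $B_i(z,y)=0$ elsewhere. The matrix $B_i$ is anti-Hermitian, and $[B_i,D_i]=\Delta_i$.

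The vectors $\xi$ and $\psi$ have disjoint supports, so $\psi_t=(\psi+t\xi)/\sqrt{1+t^2}$ is a unit vector for real $t$. We have
\begin{align}
\rho_i(\psi_t)&=\rho_i(\psi)+t\Delta_i+t^2\big(\rho_i(\xi)-\rho_i(\psi)\big)+O(t^3),\\
e^{tB_i}D_ie^{-tB_i}&=D_i+t\Delta_i+\tfrac12t^2[B_i,\Delta_i]+O(t^3).
\end{align}
The linear terms cancel in the difference. Evaluating $\Phi$ at $\psi_t$ and $U_i=e^{tB_i}$ therefore gives
\begin{align}\label{eq:second}
\Phi=\Phi_0+2t^2\left(\sum_{\vec x\in\cN}F(\vec x)|\xi(\vec x)|^2-\frac12\sum_i\tr\big(G_i[B_i,\Delta_i]\big)\right)+O(t^3).
\end{align}
The first sum is negative. The $z$-th diagonal entry of $[B_i,\Delta_i]$ is $2\sum_y|\Delta_i(z,y)|^2/(p_i(y)-p_i(z))$, with the sum taken over nonzero entries. Hence, by~\eqref{eq:sign},
\begin{align}
\frac12\tr\big(G_i[B_i,\Delta_i]\big)=\sum_{(z,y):\,E_i(z,y)\ne0}|E_i(z,y)|^2\,\frac{g_i(y)-g_i(z)}{p_i(z)-p_i(y)}\geq0.
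\end{align}
Thus~\eqref{eq:second} is smaller than $\Phi_0$ for small $t\ne0$. This contradiction proves the claim.
\smallbreak
\noindent\textbf{(The injection).} The matrix of $\mathsf M$ has rows indexed by the triples $(i,y,z)$ with $y<z$, and columns indexed by $\vec x\in\cN$. Its entries are $\ind\{x_i=z\}\,\overline{\psi(y,\vec x_{-i})}$. By injectivity, it has a nonzero minor of size $|\cN|$. A nonzero term in the expansion of this minor assigns distinct rows to the columns, each with a nonzero entry. If $(i,y,z)$ is assigned to $\vec x$, then $x_i=z$ and $F(y,\vec x_{-i})=0$. Therefore $F(\vec x)=f_i(z)-f_i(y)$, which proves (b).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:win}}\label{app:win}
\begin{proof}
Set $p(x)=0$ for $x>n$. For integers $k\geq0$ and real $t>0$, define
\begin{align}
p^{(k)}(x)=8^{-k}p(8^kx),\qquad a_k(t)=|\{x\geq1:p^{(k)}(x)>t\}|.
\end{align}
Each sequence $p^{(k)}$ is non-increasing, and it vanishes once $8^k>n$. Also, $a_{k+1}(t)=\lfloor a_k(8t)/8\rfloor\le a_k(t)/8$. The windows are the sets
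\begin{align}
W_k(t)=\{x:a_{k+1}(t)<x\le a_k(t)\}=\{x:p^{(k)}(8x)/8\le t<p^{(k)}(x)\}.
\end{align}
For fixed $t$, they partition $\{x:p(x)>t\}$, and they satisfy
\begin{align}\label{eq:size}
|W_k(t)|\geq\tfrac78\,a_k(t).
\end{align}
Given $X$, let $T$ be uniform on $(0,p(X))$, and let $\cW$ be the window $W_k(T)$ that contains $X$. For every function $\varphi$,
\begin{align}\label{eq:formula}
\EE\,\varphi(X,\cW)=\sum_{k\geq0}\int_0^\infty\sum_{x\in W_k(t)}\varphi(x,W_k(t))\,dt.
\end{align}
In particular, $X$ is uniform on $\cW$ given $\cW$. Terms with an empty window are read as zero below.
\smallbreak
\noindent\textbf{(Proof of (a)).} Fix $y$. From~\eqref{eq:formula},~\eqref{eq:size}, and the inequality $p(x)\geq8^kp^{(k)}(x)$, we obtain
\begin{align}
\sum_{x\in\supp\bp}Q(y|x)=\sum_{k\geq0}\int_0^\infty\frac{\ind\{y\in W_k(t)\}}{|W_k(t)|}\sum_{x\in W_k(t)}\frac1{p(x)}\,dt\le\frac87\sum_{k\geq0}8^{-k}R_k,
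\end{align}
where, writing $h=p^{(k)}$,
\begin{align}
R_k=\int_{h(8y)/8}^{h(y)}\frac1{a_k(t)}\sum_{x:\,h(x)>t}\frac1{h(x)}\,dt.
\end{align}
We split the inner sum at $x=8y$. An index $x\le8y$ appears only when $t<h(x)$, and then $a_k(t)\geq\max\{x,y\}$. These indices contribute at most
\begin{align}
\sum_{x\le8y}\frac1{\max\{x,y\}}\le1+\ln8.
\end{align}
An index $x>8y$ appears only when $t<h(8y)$. For each $t$, there are at most $a_k(t)$ such indices, and each has $1/h(x)<1/t$. They contribute nothing if $h(8y)=0$, and at most $\int_{h(8y)/8}^{h(8y)}dt/t=\ln8$ otherwise. Thus $R_k\le1+2\ln8$, and
\begin{align}
\sum_{x\in\supp\bp}Q(y|x)\le\left(\tfrac87\right)^2(1+2\ln8)<7.
\end{align}
\smallbreak
\noindent\textbf{(Proof of (b)).} Write $\osc=\osc_f$. We first show that, for all $k$ and $t$,
\begin{align}\label{eq:rec}
\osc([a_k(t)])\le\tfrac87\osc(W_k(t))+\osc([a_k(8t)]).
\end{align}
Let $a=a_k(t)$, $b=a_k(8t)\le a$, and $\ell=\lfloor b/8\rfloor$, so that $W\triangleq W_k(t)=\{\ell+1,\dots,a\}$. If $\ell=0$, then $W=[a]$ and~\eqref{eq:rec} is clear. Otherwise, let $c$ and $c'$ attain $\osc(W)$ and $\osc([b])$, respectively. The set $\{\ell+1,\dots,b\}$ is contained in $W$ and has at least $7\ell$ elements. Summing the triangle inequality over this set gives
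\begin{align}
7\ell\,|c-c'|\le\osc(W)+\sum_{\ell<x\le b}|f(x)-c'|.
\end{align}
Therefore,
\begin{align}
\osc([a])\le\sum_{x\le a}|f(x)-c|\le\osc(W)+\sum_{x\le\ell}|f(x)-c'|+\ell\,|c-c'|\le\tfrac87\osc(W)+\osc([b]),
\end{align}
which is~\eqref{eq:rec}.

Now integrate~\eqref{eq:rec} over $t>0$. All the integrals are finite, and that of the last term is one eighth of that of the left-hand side. Hence
\begin{align}\label{eq:hardy}
\int_0^\infty\osc([a_k(t)])\,dt\le\left(\tfrac87\right)^2\int_0^\infty\osc(W_k(t))\,dt.
\end{align}
The triangle inequality also gives $\sum_{y<z\le a}|f(z)-f(y)|\le a\osc([a])$ for every $a$. Combining this with~\eqref{eq:formula},~\eqref{eq:size}, and~\eqref{eq:hardy}, we obtain
\begin{align}
\sum_{y<z}\omega(z)\,|f(z)-f(y)|
&=\sum_{k\geq0}\int_0^\infty\frac1{|W_k(t)|}\sum_{z\in W_k(t)}\sum_{y<z}|f(z)-f(y)|\,dt\\
&\le\frac87\sum_{k\geq0}\int_0^\infty\osc([a_k(t)])\,dt\\
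&\le\left(\frac87\right)^3\sum_{k\geq0}\int_0^\infty\osc(W_k(t))\,dt
=\left(\frac87\right)^3\EE\left[\frac{\osc(\cW)}{|\cW|}\right].
\end{align}
Since $(8/7)^3<3/2$, part (b) follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transport}}\label{app:transport}
\begin{proof}
Let $X_0\sim\bp$ and $T=Up(X_0)$, where $U$ is uniform on $(0,1)$ and independent of $X_0$. The distribution function of $T$ is
\begin{align}
\Gamma_\bp(t)=\sum_x\min\{p(x),t\}=1-\max_{0\le k\le n}\big(L_\bp(k)-kt\big).
\end{align}
Passing to the least concave majorant does not change a maximum of this form. Hence $\Gamma_{\bp\vee\bq}=\min\{\Gamma_\bp,\Gamma_\bq\}$. Moreover,
\begin{align}
H(\bp)+\log e=-\EE\log T=(\log e)\int_0^1\Gamma_\bp(t)\,\frac{dt}t.
\end{align}
Applying this identity to $\bp$, $\bq$, and $\bp\vee\bq$ gives
\begin{align}\label{eq:w1}
d(\bp,\bq)=(\log e)\int_0^1|\Gamma_\bp(t)-\Gamma_\bq(t)|\,\frac{dt}t.
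\end{align}
Define $T'=U'q(Y_0)$ in the same way. Couple $T$ and $T'$ comonotonically, and then draw $X_0$ given $T$ and $Y_0$ given $T'$. The events $\{T\le t\}$ and $\{T'\le t\}$ are nested, so the right-hand side of~\eqref{eq:w1} equals $\EE|\log T-\log T'|$. Finally,
\begin{align}
(\log T-\log T')-\big(\log p(X_0)-\log q(Y_0)\big)=\log(2U)-\log(2U'),
\end{align}
and $\EE|\log(2U)|=\EE|\log(2U')|=1$. The lemma follows from the triangle inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}\label{app:log}
\begin{proof}
Let $\ell=2d-1$, and let $M$ be a large integer. Both PMFs consist of $\ell$ groups, each of total mass $1/\ell$. The $j$-th group of $\bp$ has $M^j$ equal masses, and the $j$-th group of $\bq$ has $(2M)^j$ equal masses. Since $\bp$ is obtained by merging masses of $\bq$, we have $\bp\vee\bq=\bp$. Therefore $d(\bp,\bq)=H(\bq)-H(\bp)=(\ell+1)/2=d$.

Let $\bc$ be the spectrum of any quantum coupling of $\bp$ and $\bq$. By Theorem~\ref{thm:main}(a), there is a coupling $(X,Y,Z)$ of $\bp,\bq,\bc$ with congestion at most $1$. Let $I$ and $J$ be the groups of $X$ and $Y$. The congestion bound gives
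\begin{align*}
\PP(X=x,J=j,Z=z)\le\frac1{\ell(2M)^j}\qquad\text{and}\qquad\PP(I=i,Y=y,Z=z)\le\frac1{\ell M^i}.
\end{align*}
Consequently,
\begin{align}
\PP(I=i,J=j,Z\le k)\le\frac1\ell\min\left\{1,\ \frac{kM^i}{(2M)^j},\ \frac{k(2M)^j}{M^i}\right\}.
\end{align}
For $k\le2^\ell$, the terms with $i\ne j$ sum to at most $\eta\triangleq\ell\,4^\ell/M$. The terms with $i=j$ sum to at most $L_{\bc_0}(k)$, where $\bc_0\triangleq\frac1\ell\sum_{j=1}^\ell\bu_{2^j}$. Hence $\bc\preceq\bc_\eta$, where $\bc_\eta\in\cP_{2^\ell}$ has partial sums $\min\{1,L_{\bc_0}(k)+\eta\}$ for $k\geq1$. It follows that $\HQ(\bp,\bq)\geq H(\bc_\eta)$, and the right-hand side tends to $H(\bc_0)$ as $M\to\infty$.

It remains to estimate $H(\bc_0)$. We have $c_0(z)\le2/(\ell z)$. Also, the average of $\log z$ over $[2^j]$ is at least $j-\log e$, because $N!\geq(N/e)^N$. Therefore,
\begin{align}
H(\bc_0)\geq\log\ell-1+\sum_zc_0(z)\log z\geq d+\log\ell-1-\log e.
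\end{align}
Since $\ell\geq1+d$ and $1+\log e<3$, the theorem holds for all sufficiently large $M$.
\end{proof}
\end{document}
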